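\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\title{The KV Cache Is Incompressible Without Recomputation:\\
A Sharp Black-Box Limit Far Above the Sequential Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\pa}{par}
\DeclareMathOperator{\ans}{ans}

\begin{document}
\maketitle

\begin{abstract}
The key-value (KV) cache of a transformer is a function of the tokens. Its
entropy is therefore a few bits per token, while its size can be millions of
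bits per token, and it has been proposed that much of this gap can be realized
as compression. The gap can always be closed by discarding the cache and
recomputing it. We determine how much of it can be closed, in the worst case and
at a given recomputation cost, by any method that uses the feed-forward blocks
as black boxes.

Consider an $L$-layer model whose cached values take $w$ bits per token and
layer. A server holds $m$ contexts of length $n$ whose prefix trie has $N$
nodes. It keeps $S$ bits of state and evaluates $T$ blocks per request. For
every $\eps>0$ we construct softmax transformers, already at logarithmic depth
and polylogarithmic width, for which
\[
  S+mTw\;\geq\;(N-\eps mn)\,Lw .
\]
The state may be an arbitrary function of the model, the tokens and all
attention computations are free, and the server only has to predict a binary
next token with probability $\frac12+\eps$. When one cached vector serves as key
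and value for all heads, the leading constant is optimal: every entry's worth of
bits saved on a context costs one block evaluation on each request, and exact
prefix sharing is asymptotically optimal among servers that recompute little.
For ordinary multi-head attention the bound is within a factor of two. It holds
even when the sequential entropy of the cache is zero. The proof rests on a new
extraction argument for random-oracle labelings of shallow graphs, which handles
arbitrarily encoded states and counts total work.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A server running a language model keeps keys and values for every layer and
every token of each open context. With them it can answer a short new request
without processing the context again. The memory cost has motivated
quantization~\cite{kivi,turbo}, eviction~\cite{h2o}, and the sharing of common
prefixes between sessions~\cite{vllm,sglang}.

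Magarshak~\cite{magarshak} pointed out how far these methods are from the
Shannon limit. The tokens determine the cache, so its entropy is at most that of
the text. For a large model he computes a gap of about $914{,}000\times$ between
this entropy and three-bit quantization. He proposes to exploit it by predictive
coding within a session and by deduplication of similar sessions. Qasim et
al.~\cite{qasim} argue, in a related way, that the cache is redundant state.

\paragraph{The question that entropy leaves open.}
One scheme already meets the entropy bound: store the compressed text and rerun
the model on every request. A cache exists to avoid that work. So the relevant
limit is the smallest state from which requests can be answered \emph{without
redoing most of the computation}.

Existing space lower bounds for attention~\cite{haris,balance,chen} do not
locate this limit. They treat keys and values as free inputs and count their
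information. For a fixed model with vocabulary $V$, an argument that ignores
computation cannot give more than $n\log|V|$ bits for $n$ tokens. Time lower
bounds for transformers~\cite{saha} concern evaluation from scratch. Neither
kind of result excludes a fast, general codec that stores a few bits per token.

\paragraph{This paper.}
We exclude all such codecs that use the feed-forward blocks as black boxes, and
we find the leading constant.

\begin{enumerate}[leftmargin=2em]
\item \textbf{The storage--recomputation bound} (Theorem~\ref{thm:main}).
For one context, $S/w+T\geq(1-\eps)nL$. This holds for arbitrary lossy
encodings, and for decoders that do only slightly better than guessing the next
token.

\item \textbf{Tightness} (Proposition~\ref{prop:upper}).
With a shared key-value vector, storing some layers and recomputing the rest
matches this bound along the whole trade-off. With ordinary multi-head
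attention it does so within a factor of two.

\item \textbf{Optimality of exact prefix sharing} (Corollary~\ref{cor:main}).
For many sessions, the size of the prefix trie governs the memory required. Two
contexts that differ only in their first token can require two nearly full
caches.

\item \textbf{An extraction method for shallow computations}
(Section~\ref{sec:extract}). We recover almost the entire cache from a decoder,
paying for only one request's worth of its work per session.
\end{enumerate}

The theorem is unconditional within the black-box model. It is a worst-case,
asymptotic statement, and it does not say that the caches of particular trained
models are incompressible.

\paragraph{Why a new argument is needed.}
We make the cache a labeling of a graph by random functions, an idea from the
study of proofs of space~\cite{dfkp,ren}. Such labelings are usually analyzed
through pebbling games, in which the adversary stores whole labels. That
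restriction would exclude the very codecs we want to study, and encoded states
are known to beat pebbling on some graphs~\cite{der,marszalik}.
Pietrzak~\cite{pietrzak} handles arbitrary states, but measures time in rounds
of parallel queries. A whole KV cache can be rebuilt in $L$ rounds, whereas we
need a bound of order $nL$ on total work. Our peeling lemma
(Lemma~\ref{lem:peel}) supplies the missing step.

\paragraph{Organization.}
Section~\ref{sec:background} defines the model and Section~\ref{sec:bound}
states the results. Section~\ref{sec:hard} builds the hard transformers,
Section~\ref{sec:extract} analyzes decoders, and Section~\ref{sec:compose}
completes the proof. Sections~\ref{sec:related} and~\ref{sec:discussion} cover
earlier work and open problems.

\section{Background}
\label{sec:background}

Throughout, $\log$ is to base two and $[a]=\{1,\dots,a\}$.

\subsection{Transformers and Their Caches}

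A transformer has $L$ layers, $H$ heads of dimension $d$, residual width $Hd$,
and cache precision $b$. On tokens $t_1,t_2,\dots$ from a vocabulary
$V\supseteq\{0,1\}$, it sets $\mathbf x^1_p=E(t_p,p)$ and computes
\begin{align*}
\mathbf k^{\ell,h}_p&=\operatorname{round}\bigl(W_K^{\ell,h}\mathbf x^\ell_p\bigr),
\qquad
\mathbf v^{\ell,h}_p=\operatorname{round}\bigl(W_V^{\ell,h}\mathbf x^\ell_p\bigr),\\
\mathbf o^{\ell,h}_p&=\sum_{p'\leq p}\operatorname{softmax}_{p'}
 \bigl(\langle W_Q^{\ell,h}\mathbf x^\ell_p,\mathbf k^{\ell,h}_{p'}\rangle\bigr)\,
 \mathbf v^{\ell,h}_{p'},\\
\mathbf x^{\ell+1}_p&=\Phi_\ell\Bigl(\mathbf x^\ell_p+\sum_{h=1}^H W_O^{\ell,h}\mathbf o^{\ell,h}_p\Bigr).
\end{align*}
Rounding is coordinatewise to $\{0,\dots,2^b-1\}$, so the cache is already
quantized. The \emph{block} $\Phi_\ell$ comprises the position-wise computation
between attention layers, including any normalization and skip connection. As
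in~\cite{sanford}, it may be an arbitrary function. The last block outputs the
next-token distribution. We call $E$ and the attention matrices the
\emph{skeleton}.

Let $w$ be the number of bits in the cached values of one token at one layer. We
treat two layouts.
\begin{itemize}[leftmargin=2em]
\item In the \emph{shared layout}, the matrices $W_K^{\ell,h}$ and
$W_V^{\ell,h}$ of a layer are all equal. One vector is cached, and it has $w=db$
bits. This is multi-query attention~\cite{shazeer} with the key tied to the
value, much as in latent attention~\cite{deepseek}.
\item In the \emph{multi-head layout}, each head caches its own key and value.
Then $w=Hdb$, and a full entry has $2w$ bits.
\end{itemize}

\subsection{Sessions and the Prefix Trie}

Fix $m$ distinct contexts in $V^n$, indexed by sessions $u\in[m]$. Let $N$ be
the number of their distinct nonempty prefixes, so $n\leq N\leq mn$. By
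causality, equal prefixes have equal entries. Exact prefix sharing therefore
stores $NL$ entries. We write
\[
  M=mnLw
\]
for the size of the cached values without any sharing. A \emph{request} is a
string appended to one context. Requests come from a fixed set
$\mathcal Z\subseteq V^q$ of size $2^\lambda$, where $1\leq q\leq n$.

\subsection{Black-Box Decoders}

\begin{definition}[Decoder]
Fix the skeleton, the contexts and $\mathcal Z$. An \emph{$(S,T)$-decoder} is a
randomized procedure that receives a state $\sigma\in\{0,1\}^S$, a session $u$
and a request $z$. It makes at most $T$ adaptive evaluations of the blocks, on
inputs of its choice, and outputs a token. It may depend arbitrarily on the
fixed data. Its other computation and its scratch memory are unlimited.
\end{definition}

\begin{definition}[Useful state]
Given the blocks, a state is \emph{$\eps$-useful} if, for every session $u$, the
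decoder outputs the model's most likely token after context $u$ and request $z$
with probability at least $\frac12+\eps$. The probability is over a uniform
$z\in\mathcal Z$ and the decoder's coins, and ties are broken in a fixed order.
A decoder is \emph{universal} if it has an $\eps$-useful state for every choice
of blocks.
\end{definition}

No encoder appears in these definitions. The state may be produced with full
knowledge of the blocks and unlimited time. It may hold quantized entries,
residual checkpoints, prediction errors, differences between sessions, or the
parameters of a learned codec. The decoder need not reconstruct any key or
value. For scale, processing a context from scratch takes $nL$ block
evaluations, and processing a request with a full cache takes $qL$.

\section{The Storage--Recomputation Bound}
\label{sec:bound}

\subsection{The Main Bound}

\begin{theorem}[Storage--recomputation bound]
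\label{thm:main}
For every $\eps\in(0,\frac12)$ there is a constant $C$ with the following
property. Suppose the parameters above and an integer $k$ satisfy
\[
 n\geq C,\qquad 2\leq k\leq\log n,\qquad Ck\leq L\leq n,\qquad
 \lambda\geq C(L+\log M),\qquad d\geq C\lambda,
\]
with $\lambda$ an integer, and that either
\begin{enumerate}[leftmargin=2.5em,label=(\alph*)]
\item the layout is shared and $H\geq Ck^3n^{1/k}$, or
\item the layout is multi-head, $H$ is arbitrary, and $d\geq Ck^4n^{2/k}\log n$.
\end{enumerate}
Then for all contexts and every request set there are a skeleton and a
distribution on blocks such that the token after a request is always a
deterministic bit, and the following holds. For every $(S,T)$-decoder with
\begin{equation}
  S+mTw\;\leq\;NLw-\eps M, \label{eq:budget}
\end{equation}
the probability over the blocks that an $\eps$-useful state exists is at most
$2^{-\eps M/2}$.
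\end{theorem}

The proof occupies Sections~\ref{sec:hard}--\ref{sec:compose}.

\begin{remark}[Parameters]
Let $m,b\leq n^{O(1)}$ and $k=\lfloor\log n\rfloor$. Case (a) then allows
$L,d,\lambda=\Theta(\log n)$ and $H=\Theta(\log^3n)$. A request can be
$O(\log n)$ binary tokens, or one token from a vocabulary of polynomial size.
Taking $k$ constant gives constant depth with $O(n^{1/k})$ heads.
\end{remark}

\begin{remark}[Scope]
A decoder whose output distribution is within average total variation distance
$\frac12-\eps$ of the model's, in each session, has a useful state. So does an
exact decoder that meets the budget $T$ on only a $2\eps$ fraction of each
session's requests: stop it at the budget and guess. The theorem covers all
states at once, so it also applies if the server rewrites its state between
independent requests.
\end{remark}

\begin{corollary}[Limits on universal compression]
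\label{cor:main}
For the skeleton of Theorem~\ref{thm:main}, every universal decoder satisfies
the following.
\begin{enumerate}[leftmargin=2.5em,label=(\alph*)]
\item If $m=1$, then $S/w+T>(1-\eps)nL$.
\item If $T\leq\eps nL$, then $S>(N-2\eps mn)Lw$.
\item If $T\leq\eps nL$ and the contexts have distinct first tokens, then
$S>(1-2\eps)M$, even if the contexts agree in every other position.
\end{enumerate}
\end{corollary}

\begin{proof}
A universal decoder must violate~\eqref{eq:budget}. This gives (b). Parts (a)
and (c) follow on substituting $N=n$ and $N=mn$.
\end{proof}

\begin{remark}[Comparison with the sequential entropy]
The next-token distributions inside the contexts can be prescribed freely
(Proposition~\ref{prop:realize}). Choose them so that the model generates a
uniformly random one of the $m$ contexts. The cache of a generated context then
has total entropy at most $\log m$. For $m=1$ the entropy is zero, while a
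decoder that recomputes little needs almost $nLw$ bits.
\end{remark}

\subsection{Tightness of the Bound}

\begin{proposition}[Storing some layers]
\label{prop:upper}
For every skeleton in the shared layout and every integer $0\leq j\leq L$, there
is an exact universal decoder with $S=N(L-j)w$ and $T=nj+qL$. In the multi-head
layout the same holds with $S$ doubled.
\end{proposition}

\begin{proof}
Store the entries of layers $j+1,\dots,L$ at every trie node. On a request, run
the first $j$ layers on the relevant context to complete its cache, and then
process the request as usual.
\end{proof}

In the shared layout this decoder has
\[
  S+mTw=NLw+(mn-N)jw+mqLw .
\]
For $q\leq\eps n$, this is at most $NLw+2\eps M$ in two regimes. One is
$N\geq(1-\eps)mn$ with any $j$, which includes the whole single-context
trade-off. The other is $j\leq\eps L$ with any trie. In both,
Theorem~\ref{thm:main} is tight up to $O(\eps M)$ bits.

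\section{The Hard Model}
\label{sec:hard}

\subsection{Setup and Notation}

Constants in $O(\cdot)$ depend only on $\eps$, and $C$ is chosen last. Put
\[
 J=\lceil40/\eps\rceil,\quad \eta=\frac1J,\quad K=2kJ^3,\quad
 \Delta=n^{1/k},\quad a=\Bigl\lfloor\frac n{JK}\Bigr\rfloor,\quad
 s=\Bigl\lfloor\frac{\eta^2a}{4\Delta}\Bigr\rfloor .
\]
Since $\Delta\leq\sqrt n$ and $K=O(\log n)$, for large $C$ we have
\begin{equation}
 s\geq1,\qquad a/s\leq8J^2\Delta,\qquad JK\leq\eta n,\qquad K\leq\eta L .
 \label{eq:params}
\end{equation}

\subsection{Towers}

\begin{lemma}[Tower]
\label{lem:tower}
There are an integer $D$ with $J\leq D=O(k\Delta)$ and a directed acyclic graph
on $[K]\times[a]$ with the following properties. Call $\{j\}\times[a]$ its
$j$-th \emph{cell}. Each node has at most $D$ parents in each lower cell and no
other parents. For every $i$, any $s$ nodes above cell $i$ together have at
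least $(1-\eta/2)a$ parents in cell $i$.
\end{lemma}

\begin{proof}
For each node $(j,x)$ choose a list $\Gamma(j,x)$ of $D$ independent uniform
elements of $[a]$. Its parents are the nodes $(i,y)$ with $i<j$ and
$y\in\Gamma(j,x)$. The probability that some $s$ lists all lie in a set of size
less than $(1-\eta/2)a$ is at most
\[
  (eKa/s)^s\,2^a\,e^{-\eta Ds/2}.
\]
This is below one when $D>2J\bigl(\ln(eKa/s)+a/s\bigr)$. By~\eqref{eq:params},
some $D=O(k\Delta)$ suffices.
\end{proof}

A \emph{tower} is a copy of this graph. We place towers diagonally in the cache.
For each $c\in\{0,\dots,J-1\}$, each distinct context prefix $\pi$ of length
$cKa$, and each $\ell_0\in[L-K]$, create one tower. In every context beginning
with $\pi$, its node $(j,x)$ is placed at
\[
 \text{layer }\ell_0+j,\qquad\text{position }cKa+(j-1)a+x .
\]
Parents thus lie in lower layers and at earlier positions.

Each context carries $\tau=J(L-K)$ towers. Their nodes occupy distinct
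layer--position pairs, which we call \emph{sites}. The set $\Omega$ of occupied
sites is the same for all contexts, and it is partitioned into $K\tau$ cells.
Let $\G$ be the disjoint union of all towers. It consists of at most $m\tau$
towers.

\begin{lemma}[The towers fill the trie]
\label{lem:size}
$NL-3\eta mnL\leq|\G|\leq mnL$.
\end{lemma}

\begin{proof}
The upper bound holds because $|\Omega|\leq nL$. Let $N_p$ count the distinct
prefixes of length $p$. This sequence is nondecreasing and at most $m$. With
$P=Ka$ we have $P\leq\eta n$ and $n-JP\leq JK\leq\eta n$. Hence
\[
 P\sum_{c=0}^{J-1}N_{cP}\;\geq\;P\sum_{c=1}^{J}N_{cP}-Pm
 \;\geq\;\sum_{p=1}^{JP}N_p-Pm\;\geq\;N-2\eta mn .
\]
The left side times $L-K$ equals $|\G|$. Now use $K\leq\eta L$ and $N\leq mn$.
\end{proof}

Each request will inspect one site in every cell. We need even a very sparse set
of requests to inspect almost everything. Put $\mu=2J^2\tau=O(L)$.

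\begin{lemma}[Coverage]
\label{lem:cover}
There are sets $Q_z\subseteq\Omega$ for $z\in\mathcal Z$, each with one site in
every cell, such that the sets of any $2^{\lambda-\mu}$ distinct requests cover
all but at most $\eta|\Omega|$ sites.
\end{lemma}

\begin{proof}
Choose all sites independently and uniformly within their cells. Put
$\nu=2^{\lambda-\mu}$, which is at least $|\Omega|$ by the hypothesis on
$\lambda$. If $|Y|>\eta|\Omega|$, then $Q_z$ misses $Y$ with probability at most
$e^{-|Y|/a}\leq e^{-\eta K\tau}\leq e^{-2\mu}$. A union bound over $Y$ and over
sets of $\nu$ requests bounds the failure probability by
$2^{|\Omega|}(e2^\mu)^\nu e^{-2\mu\nu}\leq e^{(2-\mu)\nu}<1$.
\end{proof}

Fix such sets, and let $Q_{u,z}\subseteq\G$ be the nodes placed at $Q_z$ in
context $u$.

\subsection{Labels and Answers}

Labels are strings of $w_0$ bits, where $(1-\eta)w\leq w_0\leq w$ is fixed in
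Proposition~\ref{prop:realize}. For each node $v$, let $R_v$ be a uniformly
random function from lists of labels, one for each parent of $v$, to labels.
Define
\[
  X_v=R_v\bigl(X_{\pa(v)}\bigr).
\]
For each session $u$, request $z$ and layer $2\leq\ell\leq L$, let
$F_{u,z,\ell}$ be a uniformly random function from lists of labels, one for each
node of $Q_{u,z}$ in layer $\ell$, to bits. Define
\[
 \ans(u,z)=\bigoplus_{\ell=2}^LF_{u,z,\ell}
 \bigl(X_v: v\in Q_{u,z}\text{ in layer }\ell\bigr).
\]
All these functions are independent. The arguments in the two displays are
their \emph{true inputs}. A \emph{query} evaluates one of the functions at one
input.

\subsection{Realization by Attention}

\begin{proposition}[Realization]
\label{prop:realize}
In either case of Theorem~\ref{thm:main}, there are a label length
$w_0\in[(1-\eta)w,w]$, a fixed skeleton, and blocks depending on $(R,F)$ such
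that:
\begin{enumerate}[leftmargin=2.5em,label=(\roman*)]
\item the token after context $u$ and request $z$ is $\ans(u,z)$;
\item any block can be evaluated on any input with at most one query.
\end{enumerate}
The next-token distributions at shorter nonempty prefixes may be prescribed
arbitrarily.
\end{proposition}

\begin{proof}
Let $g=KD=O(k^2\Delta)$. The residual vector has the following fields: a
\emph{payload} of $w_0/b$ coordinates in $\{0,\dots,2^b-1\}$, which is copied to
the values; a position code, which is copied to the keys; attention queries; a
name; a parity bit; and a buffer for $Kg$ labels. Steps 3 and 4 show that one
attention layer can \emph{fetch} the payloads of any $g$ earlier positions
chosen by the preceding block. Assume this for now.

\textbf{Step 1: Naming the prefix.}
Let $\mathcal P$ be the set of nonempty prefixes of the strings formed by a
context and a request. Then $|\mathcal P|\leq2nm2^\lambda\leq2^{2\lambda}$, so
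its members have names of $2\lambda$ bits. The embedding writes the position
code, zero attention queries, and a payload $\varphi(t_p,p)\in\{0,1\}^{w_0/b}$.
The first attention layer is therefore uniform and returns the average of these
payloads.

For random $\varphi$, two distinct strings of equal length have the same average
with probability at most $2^{-w_0/b}<2^{-4\lambda}$. Fix a $\varphi$ that
separates all such pairs in $\mathcal P$. The block $\Phi_1$ identifies the
prefix from its length and the average, and writes its name. Later blocks
preserve the name and the position code.

\textbf{Step 2: Computing labels.}
In layer $\ell\geq2$, a position $p\leq n$ fetches the layer-$\ell$ parents of
the nodes placed at $p$ in layers $\ell+1,\dots,\ell+K$. There are at most
$KD=g$ of these. Position $n+q$ fetches the nodes of $Q_{u,z}$ in layer $\ell$,
of which there are at most $JK\leq g$. The positions to fetch depend only on the
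name and on $\ell$, so $\Phi_{\ell-1}$ can choose them. The buffer holds the
labels fetched in the last $K$ layers.

If a node $v$ is placed at position $p$ in layer $\ell+1$, the name determines
$v$. The block $\Phi_\ell$ then applies $R_v$ to the buffered labels of its
parents and writes the result in the payload. At position $n+q$, for
$\ell\geq2$, it instead applies $F_{u,z,\ell}$ to the fetched labels and adds
the result to the parity bit. By induction on the layer, the payload at the site
of $v$ is $X_v$. The last block outputs the parity at position $n+q$, and the
prescribed distribution elsewhere. This proves (i).

On an arbitrary input, a block reads its fields in the same way, and returns a
default output if they are malformed. It makes at most one query, which proves
(ii).

\textbf{Step 3: Fetching in the shared layout.}
The code of position $p$ is the binary expansion of $p-1$, in
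$\lceil\log2n\rceil\leq\eta d$ coordinates. The payload fills the rest of the
cached vector. To fetch the position with code $y$, a head uses the query
$\beta(2y-\mathbf 1)$ on the code coordinates and zero on the payload. Every
other position scores at least $\beta$ less than the target. For
$\beta=\ln(8n2^b)$ the other positions have total weight at most $2^{-b}/4$, so
rounding the head's output recovers the target's payload. We use $g$ heads,
which write to separate fields that were set to zero beforehand. All fields
together take at most $(K+4)gd=O(k^3\Delta d)$ coordinates, which is at most
$Hd$.

\textbf{Step 4: Fetching in the multi-head layout.}
The payload takes $\lceil(1-\eta)Hd\rceil$ coordinates, spread over the values
of the $H$ heads. All heads use the same keys and the same query. By
Hoeffding's inequality and a union bound, there are codes
$\xi_1,\dots,\xi_{2n}\in\{\pm1\}^{d_0}$, with $d_0=O(g^2\log n)\leq d$, such
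that $|\langle\xi_p,\xi_{p'}\rangle|\leq d_0/(4g)$ for $p\neq p'$. We cache
$(\xi_p+\mathbf 1)/2$ and double the query. This shifts all scores by the same
amount, so we may calculate with the $\xi_p$.

Let $p_0,\dots,p_{r-1}$ be the distinct targets, with $1\leq r\leq g$, and put
$\beta=3(gb+\log8n)$. The Gram matrix of their codes, divided by $d_0$, differs
from the identity by at most $\frac14$ in the maximum row-sum norm. So there are
coefficients $|\alpha_i|\leq4\beta/3$ for which the query
$\sum_i\alpha_i\xi_{p_i}/d_0$ gives $p_i$ the score $\beta-ib\ln2$. Every other
position scores at most $\beta/3$. The other positions therefore have total
weight at most $2ne^{-2\beta/3}\leq2^{-2gb}/4$.

Consider one payload coordinate, with value $y_i$ at $p_i$ and attention output
$o$. Let $\Lambda=\sum_{i<r}2^{bi}\leq2^{gb}$. Then
\[
 \Bigl|\Lambda o-\sum_{i<r}2^{b(r-1-i)}y_i\Bigr|
 \;\leq\;2^{gb}\cdot2^b\cdot2^{-2gb}/4\;\leq\;\tfrac14 .
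\]
Rounding $\Lambda o$ and reading its digits in base $2^b$ recovers every $y_i$.
The output matrices add $2^{-b-1}o\in[0,\frac12)$ to the same payload
coordinate. That coordinate held an integer, so the block reads $o$ from the
fractional part.

There remain $\lfloor\eta Hd\rfloor$ coordinates. For large $C$, the code,
query, name and parity use at most half of them. The buffer is packed into the
others, with $O(Kgb)$ bits in each.
\end{proof}

\begin{remark}[Precision]
Every rounding step above has a margin, so exact real arithmetic is not needed.
Activations of $O(b+\log n)$ bits suffice in the shared layout, and of
$O(k^3\Delta b+\log n)$ bits in the multi-head layout.
\end{remark}

\section{Extracting the Cache from a Decoder}
\label{sec:extract}

Fix a deterministic algorithm, \emph{with no state}, that receives $(u,z)$,
makes at most $T<nL$ queries and guesses $\ans(u,z)$. We show that it succeeds
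with such small probability over $(R,F)$ that we can later take a union bound
over states.

Its execution on $\rho=(u,z)$ is a \emph{run}. Let $A_\rho$ be the set of nodes
$v$ for which the run queries $R_v$ at the true input. Then
$|A_\rho|\leq T\leq n^2$. Call the run \emph{complete} if it queries
$F_{u,z,\ell}$ at the true input for every $\ell$. The queries of a complete run
contain the labels of all nodes in $Q_\rho$.

\subsection{Accuracy Forces Complete Runs}

\begin{lemma}[Complete runs]
\label{lem:complete}
Except with probability $2^{-2M}$ over $(R,F)$, every session in which at least
a $\frac12+\frac\eps2$ fraction of the guesses are correct has at least
$\eta2^\lambda$ complete runs.
\end{lemma}

\begin{proof}
Fix $R$ and a session $u$. Let $Y_z=\frac12$ if the run $(u,z)$ is complete.
Otherwise let $Y_z=1$ if its guess is correct, and $Y_z=0$ if not. Let $\bar Y$
be the average over $z$. The fraction of correct guesses is at most $\bar Y$
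plus half the fraction of complete runs. If $\bar Y<\frac12+\frac\eps4$, the
stated accuracy thus forces a fraction $\frac\eps2\geq\eta$ of complete runs.

Draw $\kappa=M^2$ independent uniform requests $z_1,\dots,z_\kappa$. Execute
their runs in order, revealing values of $F$ as they are queried. After each
run, also reveal the summands of its answer. Before any run, values have been
revealed for at most $\kappa(T+1)$ requests. Suppose $z_i$ is not one of them.
Then its run is either complete or leaves some summand of its answer unrevealed.
In both cases the conditional expectation of $Y_{z_i}$ is $\frac12$. Since
$T+1\leq M$ and $2^\lambda\geq M^4$,
\[
 \mathbb E[Y_{z_i}\mid\text{past}]\leq\tfrac12+\kappa(T+1)2^{-\lambda}
 \leq\tfrac12+\tfrac\eps8 .
\]
Hence $\mathbb E[\bar Y^\kappa]=\mathbb E\prod_iY_{z_i}\leq(\frac12+\frac\eps8)^\kappa$.
Markov's inequality gives
$\Pr[\bar Y\geq\frac12+\frac\eps4]\leq e^{-\eps M^2/8}$. Summing over the
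$m\leq M$ sessions proves the lemma, because $M\geq C$.
\end{proof}

\subsection{Scripts}

A query at the true input of $R_v$ displays the labels of all parents of $v$.
Someone who simulates a run has to supply the answers to such queries, but learns
the parents in return. The following game records this exchange.

\begin{definition}[Script]
Fix $(R,F)$. A \emph{script} is a sequence of moves on a set $U\subseteq\G$ of
\emph{known} nodes, initially empty. There are three moves.
\begin{itemize}[leftmargin=2em]
\item \emph{Buy} $v$: add $v$ to $U$, at cost $1$.
\item \emph{Replay} $\rho$: add $A_\rho\cup\pa(A_\rho)$ to $U$, at cost
$|A_\rho\setminus U|$.
\item \emph{Read} $v$ from $\rho$: add $v$ to $U$, at cost $0$. This is allowed
if $\rho$ is complete, $A_\rho\subseteq U$ and $v\in Q_\rho$.
\end{itemize}
A script is \emph{full} if it has at most $2mnL$ moves and ends with $U=\G$.
\end{definition}

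\begin{lemma}[Cheap scripts are unlikely]
\label{lem:count}
For every $c\geq0$, the probability over $(R,F)$ that there is a full script of
cost at most $c$ is at most $2\cdot2^{-w_0(|\G|-c-\eta mnL)}$.
\end{lemma}

\begin{proof}
Generate $R$ as follows. Choose uniform labels $X=(X_v)$ and independent uniform
functions $R'_v$. Obtain $R_v$ from $R'_v$ by setting its value at $X_{\pa(v)}$
to $X_v$. Taking the nodes in topological order shows that $R$ is uniform and
has labels $X$. Fix $R'$ and $F$, and let $\mathcal X$ be the set of $X$ for
which the script exists.

\textbf{Recognizing true inputs.}
Let $\psi$ be a random function from pairs $(v,y)$ to strings of $2\lambda$
bits. Call $\psi(v,X_{\pa(v)})$ the \emph{fingerprint} of $v$. Say $\psi$ is
good for $X$ if no run queries any $R_v$ at a false input $y$ with $\psi(v,y)$
equal to the fingerprint of $v$. For each $X$ this fails with probability at
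most $m2^\lambda T2^{-2\lambda}\leq\frac12$. Fix a $\psi$ that is good for at
least half of $\mathcal X$.

\textbf{Encoding.}
Encode each such $X$ by three items. The first is the list of fingerprints. The
second is the list of moves, padded to length $2mnL$. With each read move we
include the index of a query to $F_{u,z,\ell}$ at its true input, where
$(u,z)$ is the run and $\ell$ is the layer of the node. A move takes at most
$5\lambda$ bits. The third item is the list of labels consumed by the procedure
below, in order, padded to length $\lfloor c\rfloor$.

\textbf{Decoding.}
Process the moves in order, keeping the labels of all nodes in $U$. For a buy
move, consume a label. For a replay or read move, simulate the run. Answer
queries to $F$ directly. Answer a query to $R_v$ at $y$ by $R'_v(y)$ if
$\psi(v,y)$ differs from the fingerprint of $v$. Otherwise record $y$ as the
labels of the parents of $v$ and answer $X_v$, consuming a label if $X_v$ is not
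yet known.

Because $\psi$ is good, induction on the queries shows that the simulation
agrees with the real run. A replay consumes at most $|A_\rho\setminus U|$ labels
and reveals those of $A_\rho\cup\pa(A_\rho)$. A read consumes none, and finds
$X_v$ at a known place in the indicated query. So at most $c$ labels are
consumed, and all of $X$ is recovered.

The encoding has a fixed length of at most
$cw_0+12\lambda mnL\leq(c+\eta mnL)w_0$, since $w_0\geq d/2\geq C\lambda/2$.
Thus $|\mathcal X|\leq2\cdot2^{(c+\eta mnL)w_0}$. Divide by $2^{w_0|\G|}$ and
average over $R'$ and $F$.
\end{proof}

\subsection{The Peeling Lemma}

The main difficulty is that different runs may recompute different nodes. Paying
for them one after another could cost all of $|\G|$. The next lemma avoids this
when no run has many unknown nodes in any one tower. Either some replay reveals
much more than it costs, or buying one cell per tower reduces the remaining cost
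of \emph{every} run by a factor $\Delta$.

\begin{lemma}[Peeling]
\label{lem:peel}
Let $U\subseteq\G$, and let $\mathcal L$ be any family of runs such that, for
each $\rho\in\mathcal L$, the set $A_\rho\setminus U$ has fewer than $s$ nodes
in each tower. Then there is a sequence of moves, each of which enlarges $U$, of
total cost at most $4\eta|\G|$, after which $A_\rho\subseteq U$ for all
$\rho\in\mathcal L$.
\end{lemma}

\begin{proof}
The \emph{frontier} of a tower is its lowest cell that contains an unknown node,
if there is one. An unknown node is a \emph{front} node if it lies in a
frontier, and an \emph{upper} node otherwise. For a set $B$ of upper nodes, let
$\partial B$ be the set of front nodes in $\pa(B)$. These notions change as $U$
grows. Put
\[
  \gamma=\frac{\eta a}{4s}\geq\frac\Delta\eta .
\]
Until the goal is reached, apply the first of these rules that is applicable.
\begin{enumerate}[leftmargin=2.5em]
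\item If a frontier has at most $\eta a$ unknown nodes, buy them.
\item If a tower has a set $B$ of upper nodes with $1\leq|B|\leq s$ and
$|\partial B|<\gamma|B|$, buy $B$.
\item If some $\rho\in\mathcal L$ has $A_\rho\not\subseteq U$ and its replay
would add at least $|A_\rho\setminus U|/\eta$ new nodes, replay it.
\item Buy all current front nodes, in all towers.
\end{enumerate}
Every move enlarges $U$, so the process ends. We show that each rule costs at
most $\eta|\G|$ in total.

\textbf{Rules 1 and 3.}
Rule 1 is used at most once per cell, at cost at most $\eta a$. Rule 3 costs at
most $\eta$ for each node that it adds.

\textbf{Rule 2.}
We claim that while a given cell is the frontier, rule 2 buys fewer than $s$
nodes in its tower. Otherwise consider the application that first brings this
total to $s$ or more. Let $B^*$ be the union of the disjoint sets bought by rule
2 in this tower and period, including the present one. Then $s\leq|B^*|<2s$, and
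$B^*$ lies above the cell.

Let $Y$ be the unknown part of the cell at this moment. Rule 1 does not apply,
so $|Y|>\eta a$. The unknown part of a cell only shrinks, so each set $B$ making
up $B^*$ has fewer than $\gamma|B|$ parents in $Y$. Hence
\[
  |\pa(B^*)\cap Y|<2\gamma s=\eta a/2 .
\]
More than $\eta a/2$ nodes of the cell therefore lie outside $\pa(B^*)$,
contradicting Lemma~\ref{lem:tower}. So rule 2 costs less than $s\leq\eta a$ per
cell.

\textbf{Rule 4.}
Consider an application of rule 4, and any $\rho\in\mathcal L$ with
$\alpha=|A_\rho\setminus U|>0$. Let $\alpha^+$ be the number of upper nodes in
$A_\rho$. Fewer than $s$ of them lie in any one tower, and rule 2 does not
apply. The towers are disjoint, so these nodes have at least $\gamma\alpha^+$
front parents in all. A replay of $\rho$ would add those parents. Since rule 3
does not apply, $\gamma\alpha^+<\alpha/\eta$, and therefore
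\[
  \alpha^+<\alpha/\Delta .
\]
After the front nodes are bought, $|A_\rho\setminus U|=\alpha^+$.

Thus each use of rule 4 divides every nonzero $|A_\rho\setminus U|$ by more than
$\Delta$. These integers never increase, and they start at no more than
$n^2=\Delta^{2k}$. All of them are zero after $2k$ uses. One use costs at most
$|\G|/K$, so the total is at most $2k|\G|/K\leq\eta|\G|$.
\end{proof}

\subsection{Paying Once for Recomputation}

A run may rebuild large parts of many towers. We pass to a family of runs that
rebuild roughly the same parts, and pay for those parts once.

\begin{lemma}[Extraction]
\label{lem:script}
If every session has at least $\eta2^\lambda$ complete runs, then there is a
full script of cost at most $mT+8\eta mnL$.
\end{lemma}

\begin{proof}
A \emph{batch} is a tuple $(z_1,\dots,z_m)$ for which all the runs $(u,z_u)$ are
complete. The \emph{height} of a batch in a tower is the least
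$h\in\{0,\eta K,2\eta K,\dots,K\}$ such that $\bigcup_uA_{u,z_u}$ has fewer than
$s$ nodes in cells $h+1,\dots,K$ of that tower. Its \emph{profile} is the list
of its heights in all towers.

There are at least $(\eta2^\lambda)^m$ batches and at most
$(J+1)^{m\tau}\leq2^{Jm\tau}$ profiles. Since $\eta\geq2^{-J\tau}$, some profile
is shared by at least $2^{m(\lambda-2J\tau)}$ batches. Fix it, and let $Z_u$ be
the set of $u$-th coordinates of those batches. They all lie in $\prod_uZ_u$, so
\[
  \sum_{u=1}^m\bigl(\lambda-\log|Z_u|\bigr)\leq2J\tau m=\eta\mu m .
\]
The terms are nonnegative. Hence all but at most $\eta m$ sessions have
$|Z_u|\geq2^{\lambda-\mu}$. Call these sessions \emph{good}.

\textbf{Phase 1.}
Replay the $m$ runs of one batch with the chosen profile, at cost at most $mT$.
Consider a tower of height $h>0$. By the minimality of $h$, the batch makes true
queries for at least $s$ nodes above cell $h-\eta K$. By Lemma~\ref{lem:tower},
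each of the cells $1,\dots,h-\eta K$ now has at most $\eta a/2$ unknown nodes.
Buy all unknown nodes in cells $1,\dots,h$. This costs at most
$\eta Ka/2+\eta Ka$ per tower, and so at most $2\eta|\G|$ in all.

\textbf{Phase 2.}
Let $\mathcal L=\{(u,z):u\in[m],\ z\in Z_u\}$. Each $\rho\in\mathcal L$ belongs
to a batch with the chosen profile, so $A_\rho$ now has fewer than $s$ unknown
nodes in each tower. Apply Lemma~\ref{lem:peel}, at cost at most $4\eta|\G|$.

\textbf{Phase 3.}
Every $\rho\in\mathcal L$ is complete and now has $A_\rho\subseteq U$. Read all
unknown nodes of $\bigcup_{\rho\in\mathcal L}Q_\rho$. By Lemma~\ref{lem:cover},
the context of a good session is left with at most $\eta nL$ unknown nodes. The
other sessions contribute at most $\eta m\cdot nL$. Buy the remaining nodes, at
cost at most $2\eta mnL$.

Since $|\G|\leq mnL$, the total cost is as stated. Apart from the first $m$
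replays, every move enlarges $U$. So there are at most $m+|\G|\leq2mnL$ moves.
\end{proof}

\section{Composition and the Full Bound}
\label{sec:compose}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use the model of Proposition~\ref{prop:realize} with uniformly random $(R,F)$.
Take a decoder satisfying~\eqref{eq:budget}. Then $T<nL$ and $S\leq M$. Fix a
string $\sigma\in\{0,1\}^S$, and let $p_\sigma$ be the probability that it is
$\eps$-useful. With $\sigma$ built in, the decoder is a randomized algorithm
with no state. By Proposition~\ref{prop:realize}(ii), it can be simulated with
at most $T$ queries per run.

Draw independent coins for each of the $m2^\lambda$ runs. Let $\mathcal E$ be
the event that in every session at least a $\frac12+\frac\eps2$ fraction of the
guesses are correct. For blocks under which $\sigma$ is useful, Hoeffding's
inequality shows that $\mathcal E$ fails with probability at most
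$me^{-\eps^22^\lambda/2}\leq\frac12$ over the coins. We can therefore fix the
coins so that $\Pr_{R,F}[\mathcal E]\geq p_\sigma/2$.

Section~\ref{sec:extract} applies to the resulting deterministic algorithm. By
Lemmas~\ref{lem:complete} and~\ref{lem:script}, outside an event of probability
$2^{-2M}$, the event $\mathcal E$ implies a full script of cost at most
$mT+8\eta mnL$. Lemmas~\ref{lem:count} and~\ref{lem:size} then give
\begin{equation}
 \Pr[\mathcal E]\leq2^{-2M}+2\cdot2^{-w_0I},
 \qquad I=NL-mT-12\eta mnL. \label{eq:event}
\end{equation}
By~\eqref{eq:budget}, $wI\geq S+(\eps-12\eta)M>0$. Also $wI\leq M$. Using
$w_0\geq(1-\eta)w$ and $\eta\leq\eps/40$, we obtain
\[
 w_0I\geq wI-\eta M\geq S+(\eps-13\eta)M\geq S+\tfrac23\eps M .
\]
The probability that some state is useful is therefore at most
\[
 \sum_\sigma p_\sigma\leq2^{S+1}\bigl(2^{-2M}+2\cdot2^{-S-2\eps M/3}\bigr)
 \leq2\cdot2^{-M}+4\cdot2^{-2\eps M/3}\leq2^{-\eps M/2}.\qedhere
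\]
\end{proof}

\subsection{Blocks of Polynomial Size}

Uniformly random functions have very long descriptions. Limited independence is
enough.

\begin{proposition}[Small blocks]
In the shared layout, suppose $\lambda=O(\log n)$ and $H,d,b,|V|\leq n^{O(1)}$.
Then Theorem~\ref{thm:main} holds with blocks computed by Boolean circuits of
size $n^{O(1)}$, acting on activations rounded to $O(b+\log n)$ bits.
\end{proposition}

\begin{proof}
Once $\sigma$ and the coins are fixed, $\mathcal E$ can be decided by computing
all labels, executing all runs and computing all answers. This takes at most
$t=|\G|+m2^\lambda(nL+L)=n^{O(1)}$ adaptive queries. So $\Pr[\mathcal E]$ is
unchanged if the values of $(R,F)$ are only $t$-wise independent and uniform.
Thus~\eqref{eq:event} still holds, and the steps before and after it do not use
the distribution of $(R,F)$.

Such values are given by a random polynomial of degree less than $t$ over a
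binary field whose elements are long enough to encode a query, with its output
truncated. This has circuits of size $n^{O(1)}$. Let the model output a fixed
token at all shorter prefixes. The rest of each block is then rounding, copying,
and lookups in tables indexed by $\mathcal P$, which has polynomial size.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{Sequential compression and recomputation.}
Magarshak~\cite{magarshak} bounds the entropy of the cache and proposes to store
each entry as a residual from a prediction. Reading an entry requires the
prediction again, and his top-$k$ predictor runs the model on candidate tokens
at that position. Doing so for a whole context takes on the order of $nL$ block
evaluations or more, which is consistent with Theorem~\ref{thm:main}. Qasim et
al.~\cite{qasim} store residual checkpoints and rebuild keys and values from
them. Checkpoints are one kind of state covered by our bound.

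\textbf{Limits of cache compression.}
TurboQuant~\cite{turbo} is nearly optimal for quantizing individual vectors.
Haris and Onak~\cite{haris}, Kochetkova et al.~\cite{balance} and Chen et
al.~\cite{chen} bound the space needed to approximate attention over a stream of
keys and values. Liberty, Andoni and Kleiner~\cite{liberty} and Haverbeck et
al.~\cite{haverbeck} study summaries made of few key-value pairs. Gelberg et
al.~\cite{gelberg} construct transformers that resist policies which shorten the
cache. To our knowledge, no earlier lower bound applies to arbitrary encodings
when the decoder has the tokens and may run the model.

\textbf{Complexity of transformers.}
Saha et al.~\cite{saha} prove direct-sum time bounds for evaluating many layers
and heads, with no preprocessed state. Arbitrary position-wise functions, and
attention to a sparse set of positions through nearly orthogonal keys, appear in
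the work of Sanford, Hsu and Telgarsky~\cite{sanford}. The fetching steps in
Proposition~\ref{prop:realize} are variants of that technique.

\textbf{Proofs of space.}
Dziembowski et al.~\cite{dfkp} used graph labelings to force a party to store or
recompute. Ren and Devadas~\cite{ren} used stacked expanders, on which our
towers are modeled. Fisch~\cite{fisch} and Reyzin~\cite{reyzin} obtained nearly
optimal space constants through pebbling games, and Pietrzak~\cite{pietrzak}
treated arbitrary states for parallel time. De Rezende, Engstr\"om and
Reyzin~\cite{der} showed that encoded states can beat pebbling, and
Marszalik~\cite{marszalik} made that gap polynomial.

\textbf{Techniques.}
Lemma~\ref{lem:count} follows the established method of recovering labels from
an algorithm's queries~\cite{dnw,alwen,pietrzak}. Lemma~\ref{lem:complete} is a
version of Yao's box problem~\cite{yao}, proved by the multi-instance
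method~\cite{ik,cglq}. Rule 2 of Lemma~\ref{lem:peel} is the standard pruning of
poorly expanding sets. The new steps are the simultaneous shrinking of all runs
in Lemma~\ref{lem:peel} and its combination with profiles in
Lemma~\ref{lem:script}, which gives the exact coefficient of $T$.

\section{Discussion}
\label{sec:discussion}

\subsection{Implications for Cache Compression}

The entropy bound uses two facts: the model is deterministic, and the text is
predictable. Our models have both properties in the strongest form, and their
caches cannot be made much smaller without recomputation. A guarantee of large
savings at low cost must therefore use something further, such as low-rank
structure or tolerance to noise in a trained model. The same applies to reuse
across similar prompts, since closeness of the token strings does not suffice.

\subsection{Limitations and Open Problems}

First, the decoder sees the blocks only by evaluating them or through its state.
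We prove nothing about decoders that inspect the weights for free. A version for
such decoders, under a complexity assumption, is the main open problem. The
proofs of space of Ball and Guan~\cite{ball}, which avoid random oracles, may be
a starting point.

Second, $T$ is the cost of a request carrying $\lambda$ unpredictable bits. The
cost may be shared among the tokens of that request and of its reply.

Third, our constants are large, so the theorem gives no numerical bound for a
deployed architecture. Its error term is $\eps mnLw$, which matters when the
trie is much smaller than $mn$. We also leave open the exact trade-off for a
general trie at large $T$, and the exact constant in the multi-head layout.

\subsection{Conclusion}

For black-box serving in the worst case, the cost of a KV cache is set by the
number of entries in the prefix trie, however small its entropy. Up to an error
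of $\eps mnL$ entries, each entry's values must be paid for, either with $w$ bits
of memory or with one block evaluation on every request to a session.

\end{document}
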